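\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}_0}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dh}{\widehat{\mathcal{D}}}
\newcommand{\ph}{\bm{\phi}}

\begin{document}

\title{A Sharp Computability Threshold for Under-Approximating Reach Sets of Perturbed Polynomial Delay Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note studies the minimal forward reach set of a perturbed delay differential equation (DDE): the states that, under every admissible Lipschitz perturbation, are reached at time $T$ from some point of an initial box. The DDEs are polynomial, have one constant time lag and a history generated by an ordinary differential equation, and are grouped into classes by positive bounds on their Jacobian matrices. We show that the first zero $T^*$ of an explicit scalar function is the exact limit of under-approximation in such a class. If $T<T^*$, the set can be under-approximated to accuracy $\epsilon$ in time polynomial in $1/\epsilon$ and the size of the system, for fixed dimensions and class constants. If $T>T^*$, every effectively closed subset of the unit cube is a projection of the minimal reach set of a system in the class, of sufficiently large dimension. For one such system, every sound algorithm misses a part of positive volume, however long it runs. If only robustly reached states are required, the problem is coNP-complete for $T>T^*$, already for scalar equations of unrestricted degree, and it is solvable in quasi-polynomial time for each fixed system, whatever its time lag.
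\end{abstract}

\section{Introduction}
\label{IN}
Over-approximations of reach sets prove that a system is safe, and under-approximations prove that it is not. When the system is subject to an unknown perturbation, a proof of violation should hold whichever perturbation occurs. The minimal forward reach set \cite{Mitchell07,Xue21} serves this purpose. It consists of the states which, for every perturbation, are reached from some initial state.

For ordinary differential equations (ODEs), under-approximations can be obtained from the boundary of the initial or target set \cite{Xue16}, or by semidefinite programming \cite{Xue20}. The set-boundary method was carried over to delay differential equations (DDEs) in \cite{Xue17}. Xue, Wang, Feng and Zhan \cite{Xue21} then applied it to minimal reach sets of DDEs with time-varying Lipschitz perturbations. They require a time lag so small that solution mappings are homeomorphisms, and they point out that the conservativeness of their requirement is unknown. Methods based on mean-value forms \cite{Goubault18,Goubault23} need no such bound, but they describe the perturbation by finitely many parameters and may return the empty set. The recent degree certificates of \cite{Chertovskih26} concern ODEs with existentially quantified inputs. This leaves a basic question. Is a restriction on the time lag a weakness of the set-boundary method, or does every convergent method need one?

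This note shows that every convergent method needs one, and determines it exactly. We consider polynomial systems of the form studied in \cite{Xue21}, with boxes as initial and perturbation sets. We fix the time lag, the horizon $T$, the Lipschitz constant of the perturbations and the three Jacobian bounds of that paper, all positive and rational. The time lag and the Jacobian bounds determine a critical horizon $T^*$. For $T<T^*$, a set-boundary algorithm attains any prescribed accuracy in polynomial time in each fixed dimension (Theorem \ref{below}). For $T>T^*$, however small the excess, the class contains a system of large dimension on which no sound algorithm converges (Theorem \ref{above} and Corollary \ref{cor}). That system is not robust, so we also study the states that remain reachable under small errors in the solution mapping. For them the same threshold separates polynomial time from coNP-completeness in every fixed dimension, when the degree is part of the input (Theorem \ref{conp}). For each fixed system, an under-approximation containing these states can be computed in quasi-polynomial time, with no restriction on the time lag (Theorem \ref{quasi}).

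The threshold comes from classical comparison arguments for non-oscillation and small delays \cite{Gyori91,Driver76}, and we claim no novelty for the fact that solutions stay apart before it. That solutions of a DDE can collapse onto a lower-dimensional set is also classical \cite{Popov72}. Kuehn and Kuntz \cite{Kuehn25} showed that small and large delays give neural DDEs different expressive power. On the computational side, polynomial ODEs simulate Turing machines over unbounded time \cite{Graca08}, while numerical relaxations of bounded-time reachability are decidable \cite{Gao14}. Our negative result holds in bounded time, on a compact domain, and for errors of positive volume. Its arithmetic part follows the idea of encoding Diophantine equations in inequalities between densities or power sums \cite{Hatami11,Blekherman24}. Our robust algorithms call the procedure of Franek and Kr\v{c}\'al \cite{Franek15} for a single map.

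Section \ref{Pre} defines the systems and the computational problems. Section \ref{RSC} states and proves the results, with three lemmas deferred to the Appendix. Section \ref{Ex} evaluates the threshold and discusses limitations, and Section \ref{con} concludes.

\section{Preliminaries}
\label{Pre}
We write $\|\cdot\|$ for the maximum norm and for the induced matrix norm, which is the largest absolute row sum. The Euclidean norm is $\|\cdot\|_2$. We put $B(\bm y,\epsilon)=\{\bm x\mid\|\bm x-\bm y\|\le\epsilon\}$ and $a_+=\max\{a,0\}$. The interior and the boundary of a set $S$ are $S^\circ$ and $\partial S$. Two sets are \emph{$\delta$-close} if every element of either is within $\delta$ of an element of the other. A box is a product of compact intervals.

Fix a tuple $\Pi=(M',M,N,L,\tau,T)$ of positive rational numbers with $T>\tau$. As in \cite{Xue21}, we consider systems
\begin{equation}
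\label{dde}
\dot{\bm x}(t)=\begin{cases}\bm g(\bm x(t),\bm d(t)),&t\in[0,\tau],\\ \bm f(\bm x(t),\bm x_\tau(t),\bm d(t)),&t\in[\tau,T],\end{cases}\qquad \bm x(0)\in\I\subset\R^n,
\end{equation}
where $\bm x_\tau(t)=\bm x(t-\tau)$. The set $\Dh$ of admissible perturbations consists of the maps $\bm d:[0,T]\to\D\subset\R^m$ with $\|\bm d(s)-\bm d(t)\|_2\le L|s-t|$. The solution starting at $\bm x_0$ is $\ph(t;\bm x_0,\bm d)$, and we abbreviate $\ph_{\bm d}=\ph(T;\cdot,\bm d)$.

\begin{assumption}
\label{assump}
1). The fields $\bm f$ and $\bm g$ are polynomials with rational coefficients. The sets $\I$, $\D$ and a domain $\X\supseteq\I$ are rational boxes with non-empty interior. 2). All trajectories from $\I$ stay in $\X$ on $[0,T]$. 3). On $\X\times\X\times\D$,
\begin{equation}
\label{jac}
\|\partial\bm g/\partial\bm x\|\le M',\qquad\|\partial\bm f/\partial\bm x\|\le M,\qquad\|\partial\bm f/\partial\bm x_\tau\|\le N.
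\end{equation}
\end{assumption}

The class of systems satisfying Assumption \ref{assump} is denoted by $\mathcal C_\Pi$. A system is given by its boxes, its dense lists of coefficients, and an integer $\Lambda\ge2$. This integer bounds the norms of the points of $\X$ and $\D$, and, on $\X\times\X\times\D$, the norms of $\bm f,\bm g$ and their Lipschitz constants in $\bm d$. The \emph{size} of the system is the bit length of these data plus $\Lambda$. Algorithms may assume that their input is valid.

\begin{definition}
For $\mathcal I\subseteq\I$, the maximal reach set is $\Omega_1(\mathcal I)=\bigcup_{\bm d\in\Dh}\ph_{\bm d}(\mathcal I)$. The minimal reach set is
\[\Omega_2=\bigcap_{\bm d\in\Dh}\ph_{\bm d}(\I).\]
For $\epsilon\ge0$, its \emph{robust part} $\Omega_2^\epsilon$ is the intersection of the images $\bm\psi(\I)$ of all continuous maps $\bm\psi:\I\to\R^n$ that are uniformly within $\epsilon$ of $\ph_{\bm d}$ for some $\bm d\in\Dh$.
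\end{definition}

We have $\Omega_2^0=\Omega_2$, and translating $\bm\psi$ shows that
\begin{equation}
\label{shift}
\bm y\in\Omega_2^{\epsilon}\ \Longrightarrow\ B(\bm y,\epsilon')\subseteq\Omega_2^{\epsilon-\epsilon'}\qquad(0\le\epsilon'\le\epsilon).
\end{equation}

\begin{definition}
Let $1/\epsilon\ge2$ be an integer. A finite union of rational boxes $U\subseteq\Omega_2$ is an \emph{$\epsilon$-tight} under-approximation if it contains every $\bm y$ with $B(\bm y,\epsilon)\subseteq\Omega_2$. It is \emph{$\epsilon$-robust} if it contains $\Omega_2^\epsilon$. The \emph{robust membership problem} is the following promise problem: given a system, a rational point $\bm y$ and $1/\epsilon$ in unary, accept if $\bm y\in\Omega_2^\epsilon$ and reject if $\bm y\notin\Omega_2$.
\end{definition}

By \eqref{shift}, an $\epsilon$-tight under-approximation is $\epsilon$-robust. Either kind solves the robust membership problem. Finally, a closed set $E\subseteq[0,1]^\nu$ is \emph{effectively closed} if an algorithm can list the closed rational Euclidean balls that are disjoint from it.

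\section{Reach Sets Computation}
\label{RSC}
This section first defines the critical horizon and states the results. The proofs follow in three subsections.

For $\theta\in[0,1]$, let $r_\theta$ solve
\begin{equation}
\label{comp}
r_\theta(t)=e^{-\theta M't}\quad(0\le t\le\tau),\qquad \dot r_\theta(t)=-\theta Mr_\theta(t)-\theta Nr_\theta(t-\tau)\quad(t\ge\tau).
\end{equation}
The \emph{critical horizon} $T^*\in(\tau,\infty]$ is the first zero of $r_1$, or $\infty$ if there is none. The fundamental solution of the DDE in \eqref{comp} is
\[Z_\theta(t)=\sum_{0\le j\le t/\tau}\frac{(-\theta N)^j(t-j\tau)^j}{j!}\,e^{-\theta M(t-j\tau)},\]
with $Z_\theta(t)=0$ for $t<0$. The next lemma is proved in the Appendix. Its first part shows that the two cases below are exhaustive.

\begin{lemma}
\label{horizon}
1). $T\ne T^*$. 2). If $T<T^*$, then for every system in $\mathcal C_\Pi$ the map $\ph(t;\cdot,\bm d)$ is injective on $\I$ for all $t\in[0,T]$ and $\bm d\in\Dh$. 3). If $T>T^*$, there is $\theta\in(0,1)$ such that $r_\theta$ decreases strictly on $[0,T]$ to $r_\theta(T)=0$, and $Z_\theta>0$ on $[0,T-\tau]$. For fixed $\Pi$, this $\theta$ is computable to accuracy $\delta$ in time polynomial in $1/\delta$.
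\end{lemma}

\begin{theorem}
\label{below}
Fix $\Pi$, $n$ and $m$, with $T<T^*$. For systems in $\mathcal C_\Pi$ with these dimensions, an $\epsilon$-tight under-approximation of $\Omega_2$ can be computed in time polynomial in the size of the system and $1/\epsilon$.
\end{theorem}

\begin{theorem}
\label{above}
Let $T>T^*$ and let $E\subseteq[0,1]^\nu$ be effectively closed. There are a system in $\mathcal C_\Pi$, whose dimensions $n$ and $m$ depend on $E$, and a box $\mathcal B\subset\R^{n-\nu}$ with non-empty interior such that
\[E\times\mathcal B\ \subseteq\ \Omega_2\ \subseteq\ E\times\R^{n-\nu}.\]
\end{theorem}

\begin{corollary}
\label{cor}
Let $T>T^*$. 1). There is a single system in $\mathcal C_\Pi$ with the following property. For every algorithm that lists rational polytopes contained in $\Omega_2$, some box of positive volume in $\Omega_2$ is disjoint from all of them. 2). There are a box $\mathcal B$ of positive volume and a family of systems in $\mathcal C_\Pi$, depending polynomially on one rational parameter in $[0,1]$, such that each member has $\Omega_2=\emptyset$ or $\Omega_2\supseteq\mathcal B$, and no algorithm decides which.
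\end{corollary}

\begin{theorem}
\label{conp}
Fix $\Pi$ and any $n,m\ge1$. The robust membership problem for systems in $\mathcal C_\Pi$ with these dimensions and unrestricted degree is solvable in polynomial time if $T<T^*$, and is coNP-complete if $T>T^*$.
\end{theorem}

\begin{theorem}
\label{quasi}
For every $\Pi$ and every fixed system in $\mathcal C_\Pi$, an $\epsilon$-robust under-approximation of $\Omega_2$ can be computed in time $\exp\big(O(\log^{n+1}(1/\epsilon))\big)$.
\end{theorem}

\subsection{Computation below the Critical Horizon}
We begin with the topological fact behind the set-boundary method. It is a form of the results in \cite[Section III]{Xue21}, and we include a short proof.

\begin{lemma}
\label{top}
Suppose that $\ph(t;\cdot,\bm d)$ is injective on $\I$ for all $t\in[0,T]$ and $\bm d\in\Dh$. 1). The set $\Omega_1(\partial\I)$ does not meet $\Omega_2^\circ$. 2). A box that meets $\Omega_1(\I)$ and does not meet $\Omega_1(\partial\I)$ is contained in $\Omega_2$.
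\end{lemma}
\begin{proof}
1) The map $\ph_{\bm d}^{-1}$ is continuous and injective on $\Omega_2^\circ$. By invariance of domain it maps $\Omega_2^\circ$ onto an open set, which therefore lies in $\I^\circ$.

2) Call the box $B$. The Brouwer degree $\deg(\ph_{\bm d},\I^\circ,\bm y)$ is defined for all $(\bm y,\bm d)$ in the convex set $B\times\Dh$, so it is constant there. Choose a pair with $\bm y=\ph_{\bm d}(\bm x_0)$. Then $\bm x_0\in\I^\circ$, and the homotopy $\ph(t;\cdot,\bm d)-\ph(t;\bm x_0,\bm d)$ has no zero on $\partial\I$. Hence the degree is $1$, and $B\subseteq\ph_{\bm d}(\I)$ for all $\bm d$.
\end{proof}

We next approximate maximal reach sets. Enumerating perturbations or histories would take exponential time. Instead we process all delay intervals simultaneously, as in Guinn's reduction of delayed control problems \cite{Guinn76}.

\begin{lemma}
\label{dp}
Let $\Pi$ be arbitrary. Given a system in $\mathcal C_\Pi$, a possibly degenerate rational box $\mathcal I\subseteq\I$ and $\delta\in(0,1/2]$, a finite set $\delta$-close to $\Omega_1(\mathcal I)$ can be computed with $(\Lambda/\delta)^{O(n)}$ elementary operations and evaluations of $\bm f,\bm g$ at grid points. The implied constant depends only on $\Pi$ and $m$.
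\end{lemma}
\begin{proof}
The constants $C_i$ below depend only on $\Pi$ and $m$. Take a step $h\le\min\{1,\tau/3\}$ such that $k_\tau=\tau/h$ and $k_T=T/h$ are integers. Take a rational grid $h^2$-close to $\X$ whose part in $\mathcal I$ is $h^2$-close to $\mathcal I$, and a rational grid $Lh^2/2$-close to $\D$ in the Euclidean norm. The grids are contained in $\X$ and $\D$. A \emph{chain} is a sequence of grid points $(\bm x_j,\bm d_j)_{j=0}^{k_T}$ with $\bm x_0\in\mathcal I$ and
\begin{equation}
\label{chain}
\|\bm d_{j+1}-\bm d_j\|_2\le Lh(1+h),\qquad\|\bm x_{j+1}-\bm x_j-h\bm F_j\|\le C_1\Lambda h^2.
\end{equation}
Here $\bm F_j=\bm g(\bm x_j,\bm d_j)$ for $j<k_\tau$, and $\bm F_j=\bm f(\bm x_j,\bm x_{j-k_\tau},\bm d_j)$ otherwise.

Along a trajectory, the right-hand side of \eqref{dde} is $(M'+M+N+L)\Lambda$-Lipschitz in time on each step. So for a suitable $C_1$, sampling a trajectory from $\mathcal I$ and rounding to the grids gives a chain.

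Conversely, take a chain. Interpolate the $\bm d_j$ linearly and contract the result towards $\bm d_0$ by the factor $1/(1+h)$. This gives $\bm d\in\Dh$ with $\|\bm d(jh)-\bm d_j\|_2\le C_2\Lambda h$. The errors $e_j=\|\bm x_j-\ph(jh;\bm x_0,\bm d)\|$ satisfy $e_0=0$ and
\[e_{j+1}\le\big(1+h(M'+M+N)\big)\max_{i\le j}e_i+C_3\Lambda^2h^2.\]
Thus $e_{k_T}\le C_4\Lambda^2h$. For a suitable $h$ of order $\delta/\Lambda^2$, the set of end points of chains is $\delta$-close to $\Omega_1(\mathcal I)$.

To compute this set, group the indices into columns according to their residues modulo $k_\tau$. A column has at most $T/\tau+1$ indices, so it has $(\Lambda/\delta)^{O(n)}$ assignments of grid points. Since $j$ and $j-k_\tau$ lie in the same column, each condition \eqref{chain} involves only two cyclically consecutive columns. Prescribe $\bm x_{k_T}$ and an assignment of column $0$ with $\bm x_0\in\mathcal I$. A chain with these data is a path through compatible assignments of the columns $0,1,\dots,k_\tau-1,0$, and graph search decides whether one exists. We repeat this for all prescriptions.
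\end{proof}

In particular, the maximal reach set can be approximated in polynomial time on both sides of $T^*$, for fixed $\Pi$, $n$ and $m$.

\begin{proof}[Proof of Theorem \ref{below}]
Put $\delta=\epsilon/5$. Apply Lemma \ref{dp} to $\I$ and to its $2n$ faces. This gives finite sets $Y$ and $Y'$ that are $\delta$-close to $\Omega_1(\I)$ and $\Omega_1(\partial\I)$ respectively. Output
\[U=\bigcup\{B(\bm z,\delta)\mid\bm z\in Y,\ \operatorname{dist}(\bm z,Y')>2\delta\}.\]
Each of these boxes meets $\Omega_1(\I)$ and misses $\Omega_1(\partial\I)$. Hence $U\subseteq\Omega_2$ by Lemmas \ref{horizon} and \ref{top}. If $B(\bm y,\epsilon)\subseteq\Omega_2$, Lemma \ref{top} gives $\operatorname{dist}(\bm y,\Omega_1(\partial\I))\ge\epsilon$. A point $\bm z\in Y$ within $\delta$ of $\bm y$ then has $\operatorname{dist}(\bm z,Y')\ge3\delta$, so $\bm y\in U$.
\end{proof}

\subsection{Uncomputability beyond the Critical Horizon}
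\label{unc}
Let $T>T^*$, and fix $\theta$ as in Lemma \ref{horizon}. The linear equation behind \eqref{comp} sends every initial state to $0$ at time $T$. Since $\theta<1$, it leaves some slack in \eqref{jac}. A small added term therefore determines the whole shape of the solution mapping. We use the scalar system
\begin{equation}
\label{scalar}
x(0)=\xi,\qquad\dot x=-\vartheta M'x\ \text{ on }[0,\tau],\qquad\dot x=-\vartheta Mx-\vartheta Nx_\tau+\alpha H(x,x_\tau,\bm d)\ \text{ on }[\tau,T],
\end{equation}
where $\alpha>0$ and $\vartheta\in[0,1]$ are rational and $|\vartheta-\theta|\le\alpha^2$.

\begin{lemma}
\label{first}
There is $C\ge1$, depending only on $\Pi$, with the following property over both $\R$ and $\mathbb C$. Let $H(x,w,\bm d)$ be continuous, bounded by $\Gamma\ge1$, and $\Gamma$-Lipschitz in each of $x$ and $w$ for $|x|,|w|\le3$. If $C\alpha\Gamma<1$, then for $|\xi|\le2$ and $\bm d\in\Dh$ the solution of \eqref{scalar} satisfies $|x(t)-\xi r_\theta(t)|\le C\alpha\Gamma$ on $[0,T]$, and
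\[\Big|\frac{x(T)}{\alpha}-\int_\tau^TZ_\theta(T-t)\,H\big(\xi r_\theta(t),\xi r_\theta(t-\tau),\bm d(t)\big)\,dt\Big|\le C\alpha\Gamma^2.\]
\end{lemma}

In the real case these trajectories stay in $[-3,3]$, and \eqref{jac} holds there as soon as
\begin{equation}
\label{slack}
\alpha^2+\alpha\Gamma/\min\{M,N\}\le1-\theta.
\end{equation}

The second ingredient turns membership in $E$ into the sign of a polynomial output.

\begin{lemma}
\label{sign}
Let $E\subseteq[0,1]^\nu$ be effectively closed. There are an ODE $\dot{\bm W}=\bm h(\bm W,\bm d')$ on $[0,T]$, affine in $\bm W$ and with inputs in a box $[-1,1]^{k+1}$, and a function $\mathcal J$, both polynomial with rational coefficients, such that the following hold.

1). $\|\partial\bm h/\partial\bm W\|\le\min\{M',M\}$. There is a rational initial box from which every point of $B(\bm 0,1)$ is reached at time $T$ under every admissible input.

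2). For $\bm p\in[0,1]^\nu$, the function $J(t)=\mathcal J(\bm p,\bm W(t),\bm W(t-\tau))$ on $[\tau,T]$ does not depend on $\bm W(0)$.

3). If $\bm p\in E$, then $J\ge0$ for every admissible input. If $\bm p\notin E$, some admissible input makes $J$ a negative constant.
\end{lemma}

Both lemmas are proved in the Appendix. The negative values in Lemma \ref{sign} can be arbitrarily small, and the remaining task is to give them a large effect. The model for this is the planar map
\[(\xi,z)\mapsto\big(\xi^2,\ z-q(\xi)+b\,\xi\big),\qquad q(\xi)=\tfrac12(3\xi-\xi^3),\qquad|\xi|\le1.4,\ |z|\le1.\]
It folds a rectangle into two sheets. Near the point $(1,0)$ the sheets overlap for small $b>0$, touch for $b=0$, and leave a hole for small $b<0$. We let $J$ play the role of $b$, and we let further inputs move the hole. Since $\Omega_2$ is an intersection over all inputs, a hole of any size removes every point that it can visit.

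\begin{proof}[Proof of Theorem \ref{above}]
The state is $(\bm p,\bm W,x,z)$. The input is $\bm d=(\bm d',d_a,d_b,d_c)$, with all components in $[-1,1]$. We set $\dot{\bm p}=\bm 0$ with $\bm p(0)\in[0,1]^\nu$, and take the equation and the initial box of $\bm W$ from Lemma \ref{sign}.

\emph{Step 1: the fold.} Let $x$ obey \eqref{scalar} with $\xi\in[-1.4,1.4]$ and
\[H(x,w,\bm d)=c_2w^2+c_1d_bw+c_0d_a.\]
The numbers $K_l=\int_\tau^TZ_\theta(T-t)r_\theta(t-\tau)^l\,dt$ have positive integrands. Choose rational $c_l$ such that $c_2K_2$, $c_1K_1$ and $c_0K_0$ are within $10^{-4}$ of $1$, $0.01$ and $0.6$ respectively. For small $\alpha$, Lemma \ref{first} gives
\begin{equation}
\label{fold}
A_{\bm d}(\xi):=x(T)/\alpha=\xi^2+0.01\,v\,\xi+0.6\,u+e_{\bm d}(\xi),\qquad|e_{\bm d}(\xi)|\le10^{-3},
\end{equation}
for all complex $|\xi|\le2$. Here $u,v\in[-1,1]$ are weighted means of $d_a$ and $d_b$, and they equal these inputs when the inputs are constant. The function $e_{\bm d}$ is holomorphic, so Cauchy's estimate gives $|e_{\bm d}''|<0.01$ on $[-1.4,1.4]$. Thus $A_{\bm d}$ is strictly convex there.

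We fix $\alpha\le1/20$ so small that \eqref{slack} and \eqref{fold} hold and $C\alpha\Gamma<0.6\,r_\theta(T-\tau)$. Then $x(t)$ has the sign of $\xi$ on $[0,T-\tau]$ whenever $0.6\le|\xi|\le1.4$.

\emph{Step 2: the sheets.} Let $z(0)\in[-1,1]$ and
\[\dot z=q'(x)\dot x\ \text{ on }[0,\tau],\qquad\dot z=q'(x)\dot x+\beta\,\mathcal J(\bm p,\bm W,\bm W_\tau)\,x_\tau+\frac{1.1\,d_c}{T-\tau}\ \text{ on }[\tau,T],\]
where $\dot x$ stands for the right-hand side of \eqref{scalar}. Choose a rational $\beta>0$ so small that
\[b_{\bm d}(\xi):=\beta\int_\tau^TJ(t)\,x(t-\tau)\,dt\]
satisfies $|b_{\bm d}(\xi)|\le0.1$ for all $\bm p$, $\xi$ and $\bm d$. Let $\sigma_{\bm d}\in[-1.1,1.1]$ be $1.1$ times the mean of $d_c$ on $[\tau,T]$. Integration gives the exact identity
\[z(T)=z(0)+q(x(T))-q(\xi)+b_{\bm d}(\xi)+\sigma_{\bm d}.\]
Hence, for given $\bm p$ and $\bm d$ and for any $\bm W(0)$, the pair $(x(T),z(T))=(\alpha a,\bar z)$ is attained if and only if
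\begin{equation}
\label{sheet}
\bar z-q(\alpha a)-\sigma_{\bm d}\ \in\bigcup_{|\xi|\le1.4,\ A_{\bm d}(\xi)=a}S_{\bm d}(\xi),\qquad S_{\bm d}(\xi):=[-1,1]-q(\xi)+b_{\bm d}(\xi).
\end{equation}

\emph{Step 3: the case $\bm p\in E$.} Let $a\in[0.99,1.01]$, $|\bar z|\le0.4$ and $\bm d\in\Dh$. By \eqref{fold}, $A_{\bm d}(\pm0.6)\le0.967$ and $A_{\bm d}(\pm1.4)\ge1.345$. So $a$ has preimages $\xi_+\in[0.6,1.4]$ and $\xi_-\in[-1.4,-0.6]$. The function $q$ is odd and $0.7\le q\le1$ on $[0.6,1.4]$. Since $J\ge0$, we have $b_{\bm d}(\xi_+)\in[0,0.1]$ and $b_{\bm d}(\xi_-)\in[-0.1,0]$. Therefore
\[S_{\bm d}(\xi_+)\supseteq[-1.6,0],\qquad S_{\bm d}(\xi_-)\supseteq[0,1.6].\]
The left side of \eqref{sheet} has modulus at most $0.4+0.1+1.1=1.6$, so \eqref{sheet} holds. With part 1) of Lemma \ref{sign}, this proves $E\times\mathcal B\subseteq\Omega_2$ for $\mathcal B=B(\bm 0,1)\times[0.99\alpha,1.01\alpha]\times[-0.4,0.4]$.

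\emph{Step 4: the case $\bm p\in[0,1]^\nu\setminus E$.} Given any $(a,\bar z)$, we find $\bm d\in\Dh$ for which \eqref{sheet} fails. Choose $\bm d'$ so that $J$ is a negative constant, and take $d_a,d_b,d_c$ constant. If $a<0.5$, the choice $(u,v)=(1,0)$ gives $A_{\bm d}\ge0.599$. If $a>1.5$, the choice $(u,v)=(-1,0)$ gives $A_{\bm d}\le1.361$. In both cases $a$ has no preimage.

Now let $a\in[0.5,1.5]$. By \eqref{fold}, the quantity $\frac12(A_{\bm d}(1)+A_{\bm d}(-1))-a$ has the sign of $u$ when $u=\pm1$. The quantity $A_{\bm d}(1)-A_{\bm d}(-1)$ has the sign of $v$ when $v=\pm1$. The Poincar\'e--Miranda theorem gives $(u,v)\in[-1,1]^2$ with $A_{\bm d}(1)=A_{\bm d}(-1)=a$. By strict convexity there is no other preimage. Since $q(\pm1)=\pm1$ and $b_{\bm d}(1)<0<b_{\bm d}(-1)$, we have
\[S_{\bm d}(1)\subset(-\infty,0),\qquad S_{\bm d}(-1)\subset(0,\infty).\]
These intervals have length $2$ and do not depend on $d_c$. As $d_c$ runs through $[-1,1]$, the left side of \eqref{sheet} runs through an interval of length $2.2$, which cannot lie in their union. Thus $\Omega_2\subseteq E\times\R^{n-\nu}$.

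\emph{Step 5: membership in $\mathcal C_\Pi$.} The trajectories of $(\bm p,\bm W,x)$ stay in a rational box whose $x$-interval is $[-3,3]$. On this box their rows of the Jacobian matrices satisfy \eqref{jac}. The variable $z$ is bounded and occurs in no right-hand side. Replacing $z$ by a sufficiently small positive rational multiple makes its row satisfy \eqref{jac} as well, and only rescales $\mathcal B$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Following Specker \cite{Specker49}, let $\omega=\sum_{j\in\mathcal H}4^{-j}$, where $\mathcal H$ is a recursively enumerable, undecidable set of positive integers. This number can be approximated from below by an algorithm, but it is not computable. So $E=[\omega,1]$ is effectively closed, and we apply Theorem \ref{above} to it.

1) We may assume that a non-empty polytope is listed. Let $\omega'\ge\omega$ be the infimum of the first coordinate over the listed polytopes. It can be approximated from above by an algorithm, so $\omega'\neq\omega$. The box $[\omega,(\omega+\omega')/2]\times\mathcal B$ is as required.

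2) Regard $p$ as a parameter instead of a state. Then $\Omega_2=\emptyset$ for $p<\omega$ and $\Omega_2\supseteq\mathcal B$ for $p\ge\omega$. A decision procedure would compute $\omega$ by bisection.
\end{proof}

\subsection{Robust Reach Sets Computation}
The proof of Theorem \ref{above} relies on two sheets that touch exactly. Passing to $\Omega_2^\epsilon$ discards such coincidences. We use the following result of Franek and Kr\v{c}\'al \cite[Theorem 1.2]{Franek15}. Fix $n$, and let $\mathcal K$ be a finite simplicial complex with $\dim\mathcal K\le2n-3$ or $n\le2$. Given a rational piecewise linear map $\bm\psi:\mathcal K\to\R^n$ and a rational $\eta>0$, one can decide in polynomial time whether every continuous map within $\eta$ of $\bm\psi$ has a zero. The dimension condition holds for every triangulation of $\I$. We say that $(\bm\psi,\bm y)$ \emph{passes} if every continuous map within $\epsilon/2$ of $\bm\psi$ takes the value $\bm y$.

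\begin{proof}[Proof of Theorem \ref{conp}]
The case $T<T^*$ follows from Theorem \ref{below}.

\emph{Membership in coNP.} By Gr\"onwall's inequality, $\ph_{\bm d}(\bm x_0)$ is $O(1)$-Lipschitz in $\bm x_0$ and $O(\Lambda)$-Lipschitz in $\bm d$ for the uniform norm. A certificate for rejection is a rational piecewise linear $\tilde{\bm d}\in\Dh$ of polynomial length. The verifier computes by Euler's method a piecewise linear $\bm\psi$ within $\epsilon/4$ of $\ph_{\tilde{\bm d}}$, and checks that $(\bm\psi,\bm y)$ does not pass. If $\bm y\in\Omega_2^\epsilon$, no certificate succeeds. If $\bm y\notin\ph_{\bm d}(\I)$, we round and contract $\bm d$ as in Lemma \ref{dp} to get $\tilde{\bm d}$ with $\ph_{\tilde{\bm d}}$ within $\epsilon/4$ of $\ph_{\bm d}$. This certificate succeeds, because $\ph_{\bm d}$ is within $\epsilon/2$ of $\bm\psi$.

\emph{Hardness.} Let $T>T^*$ and first $n=m=1$. We reduce from unsatisfiability of 3-CNF formulas. The perturbation spells an assignment, and one trajectory checks each clause, in the manner of Eppstein's reduction for reset sequences of automata \cite{Eppstein90}. We use \eqref{scalar} with $\I=[1,2]$, $\D=[-1,1]$ and $\X=[-3,3]$. Implied constants depend only on $\Pi$.

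\emph{Step 1: reading the time and the initial state from $(x,x_\tau)$.} The function $\rho(t)=r_\theta(t)/r_\theta(t-\tau)$ is positive on $[\tau,T)$ and vanishes at $T$, and $\dot\rho(t)\to-\theta N$ as $t\uparrow T$. So there is a rational $t_*\in(\tau,T)$ with $\dot\rho\le-\theta N/2$ on $(t_*,T)$ and $\rho\ge\rho(t_*)$ on $[\tau,t_*]$. For $x,w\in[-3,3]$ define $s(x,w)\in[t_*,T]$ and $\zeta(x,w)$ by
\[\rho(s)=\operatorname{proj}_{[0,\rho(t_*)]}\frac{x}{\max\{w,r_\theta(T-\tau)\}},\qquad\zeta=\operatorname{proj}_{[1,2]}\frac{w}{r_\theta(s-\tau)},\]
where $\operatorname{proj}$ gives the nearest point of the interval. Both functions are Lipschitz. By Lemma \ref{horizon}, both are computable to accuracy $\delta$ in time polynomial in $1/\delta$. At $(x,w)=(\xi r_\theta(t),\xi r_\theta(t-\tau))$ with $\xi\in[1,2]$ and $t\in[\tau,T]$, we have $s=\max\{t,t_*\}$, and $\zeta=\xi$ if $t\ge t_*$.

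\emph{Step 2: the clauses.} After padding, the formula has $k$ variables and $k$ clauses. For $1\le i\le k$ put
\[t_i=t_*+\frac{(i-\frac12)(T-t_*)}{k},\qquad\Delta=\frac1k\min\Big\{\frac12,\frac{L(T-t_*)}4\Big\},\qquad b_i^\pm(t,d)=\big(\Delta-L|t-t_i|-|d\mp2\Delta|\big)_+.\]
Associate $b_i^+$ with the $i$th variable and $b_i^-$ with its negation. Let $G_j(t,d)$ be the sum of the functions associated with the literals of clause $j$, and let $G_0(t,d)=(\Delta-2L|t-t_1|)_+$. Let $G(\xi,t,d)$ interpolate these linearly in $\xi$, with value $G_j$ at $\xi_j=1+j/k$. Then $G$ vanishes for $t\le t_*$, and its bound and Lipschitz constant are $O(1)$. Define
\[R_d(\xi)=\int_\tau^TZ_\theta(T-t)\,G(\xi,t,d(t))\,dt,\qquad\gamma=\frac{z_0\Delta^2}{2L},\]
where $z_0>0$ is a rational lower bound of $Z_\theta$ on $[0,T-\tau]$. We always have $R_d(\xi_0)\ge\gamma$.

Suppose that the formula has a satisfying assignment. Let $d$ interpolate linearly the values $d(t_i)=2\Delta$ for true variables and $d(t_i)=-2\Delta$ for false ones, and let it be constant outside $[t_1,t_k]$. Then $d\in\Dh$. Along $d$, the function of a true literal of variable $i$ is at least $(\Delta-2L|t-t_i|)_+$. Hence $R_d\ge\gamma$ on $[1,2]$.

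Suppose that the formula is unsatisfiable, and let $d\in\Dh$. If $b_i^\pm(t,d(t))>0$ for some $t$, the Lipschitz condition gives $|d(t_i)\mp2\Delta|<\Delta$, so $\pm d(t_i)>0$. Declare variable $i$ true when $d(t_i)>0$. This assignment violates some clause $j$, and then $R_d(\xi_j)=0$.

\emph{Step 3: a polynomial system.} Put $H_0(x,w,d)=G(\zeta(x,w),s(x,w),d)$. By Step 1, the integral in Lemma \ref{first} for $H_0$ equals $R_d(\xi)$. Let $H$ be the tensor Bernstein polynomial of $H_0$ on $\X\times\X\times\D$, of degree $\ell$ in each variable, with node values rounded to rationals within $1/\ell$. Then $|H-H_0|=O(\ell^{-1/2})$. The values of $H$ are convex combinations of the node values, and its partial derivatives are convex combinations of their difference quotients \cite{Lorentz53}. So $H$ and its first derivatives are bounded by some $\Gamma=O(1)$.

Take $\ell$ to be a large multiple of $\gamma^{-2}$, and $\alpha$ a small rational multiple of $\gamma$. Then \eqref{slack} holds, and Lemma \ref{first} gives
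\[|\phi_d(\xi)-\alpha R_d(\xi)|\le\alpha\gamma/8\qquad(\xi\in[1,2],\ d\in\Dh).\]
Since $\gamma$ is of order $k^{-2}$, this system of $\mathcal C_\Pi$ is constructed in time polynomial in $k$. Put $y=\alpha\gamma/2$ and $1/\epsilon=\lceil4/(\alpha\gamma)\rceil$. In the satisfiable case $\phi_d\ge7\alpha\gamma/8$ for some $d$, so $y\notin\Omega_2$. In the unsatisfiable case, every continuous $\psi$ within $\epsilon$ of any $\phi_d$ has $\psi(\xi_0)\ge5\alpha\gamma/8$ and $\psi(\xi_j)\le3\alpha\gamma/8$ for some $j$. It takes the value $y$, so $y\in\Omega_2^\epsilon$.

For larger $n$ and $m$, add unused inputs, and constant states in $[-1,1]$ with target value $0$. In the last step, use the Poincar\'e--Miranda theorem on $[\xi_0,\xi_j]\times[-1,1]^{n-1}$.
\end{proof}

The degree grows in this reduction. For a fixed system, analyticity allows a few trajectories to represent a whole solution mapping.

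\begin{proof}[Proof of Theorem \ref{quasi}]
Implied constants depend on the system. Apply Gr\"onwall's inequality on a complex neighborhood of $\X$. It shows that the maps $\ph_{\bm d}$ extend holomorphically to polydiscs of a fixed radius around the points of $\I$, with a bound independent of $\bm d$. By Cauchy's estimates we can cut $\I$ into a fixed number of rational boxes, on each of which the Taylor polynomial of degree $k$ approximates $\ph_{\bm d}$ within $O(4^{-nk})$, for all $k$ and $\bm d$.

Take $(k+1)^n$ equally spaced nodes in each box. In one variable the $j$th Lagrange basis polynomial is bounded by $\binom kj$, so tensor interpolation has norm at most $2^{nk}$. Hence node values with errors at most $\delta=4^{-nk}$ determine $\ph_{\bm d}$ within $O(2^{-nk})$. This is at most $\epsilon/8$ for some $k=O(\log(1/\epsilon))$.

Now take one copy of the system for each node, and drive all copies by the same input. The product system belongs to $\mathcal C_\Pi$, has the same $\Lambda$ and $m$, and has dimension $O(k^n)$. Apply Lemma \ref{dp} to it, with $\mathcal I$ the single point that lists all nodes. In time $\exp(O(k^{n+1}))$ we obtain a finite set $\delta$-close to the set of node value vectors of the maps $\ph_{\bm d}$. Interpolate each vector and sample the result on a triangulation of $\I$ whose mesh is a small multiple of $\epsilon$. This gives a family $\Psi$ of piecewise linear maps that is $\epsilon/4$-close to $\{\ph_{\bm d}\mid\bm d\in\Dh\}$ in the uniform norm.

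Take a rational grid $\epsilon/4$-close to $\X$. Accept a grid point $\bm y$ if $(\bm\psi,\bm y)$ passes for every $\bm\psi\in\Psi$. Let $U$ be the union of the boxes $B(\bm y,\epsilon/4)$ over accepted points. Every accepted point lies in $\Omega_2^{\epsilon/4}$, and every grid point in $\Omega_2^{3\epsilon/4}$ is accepted. By \eqref{shift}, $\Omega_2^\epsilon\subseteq U\subseteq\Omega_2$. The tests take time $|\Psi|\,\epsilon^{-O(1)}$.
\end{proof}

\section{Examples and Discussions}
\label{Ex}
Two examples show how the threshold is evaluated.

\begin{example}
Let $M'=M=N=\tau=1$. Then $r_1(t)=e^{-t}(1-e(t-1))$ on $[1,2]$, so $T^*=1+1/e$. Theorem \ref{below} applies at $T=1.36$, and Corollary \ref{cor} applies at $T=1.37$, for every rational $L>0$.
\end{example}

\begin{example}
Let $M'\le M+N$. Then $T^*=\infty$ if and only if
\begin{equation}
\label{lag}
N\tau e^{1+M\tau}\le1.
\end{equation}
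\end{example}

Indeed, if \eqref{lag} fails, every solution of $\dot u(t)=-Ne^{M\tau}u(t-\tau)$ oscillates \cite[Chapter 2]{Gyori91}, and $e^{Mt}r_1(t)$ is such a solution. If \eqref{lag} holds, the equation $\lambda=M+Ne^{\lambda\tau}$ has a root $\lambda\ge M+N\ge M'$. Then $u=e^{\lambda t}r_1$ is non-decreasing on $[0,\tau]$ and satisfies $\dot u=Ne^{\lambda\tau}(u-u_\tau)$ afterwards. It stays positive by the argument following \eqref{mono}.

So under \eqref{lag} the problem is polynomial for every fixed horizon and fixed dimensions. Otherwise the class contains an uncomputable instance for every sufficiently long horizon. With the constants $M,N$ of the three examples of \cite{Xue21}, condition \eqref{lag} allows time lags up to about $10.98$, $0.189$ and $0.152$. The values certified in that paper are $2.5$, $0.02$ and $0.03$.

The results have four limitations. 1). The negative results concern classes. A particular system with $T>T^*$ may have injective solution mappings, and then the algorithm of Theorem \ref{below} is still correct for it. 2). The exponent in Theorem \ref{below} grows with the dimensions and with $T/\tau$. We have not implemented the algorithms and do not claim that they are practical. 3). The dimension in Corollary \ref{cor} comes from a Diophantine representation, and we do not know the least possible one. 4). We have no lower bound matching Theorem \ref{quasi}.

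\section{Conclusion}
\label{con}
For polynomial DDEs classified by Jacobian bounds, the horizon up to which the homeomorphism property is guaranteed is also the horizon up to which convergent under-approximation of minimal reach sets is guaranteed to be possible. Below it a set-boundary algorithm runs in polynomial time for fixed dimensions and class constants. Beyond it the class contains systems on which no sound algorithm converges. The robust problem is then coNP-complete, although it is solvable in quasi-polynomial time for each fixed system.

\section{Appendix}
This appendix proves Lemmas \ref{horizon}, \ref{first} and \ref{sign}.

\subsection{The Critical Horizon}
We use the variation of constants formula. If $\dot y=-\theta My-\theta Ny_\tau+h$ for $t\ge\tau$, then
\begin{equation}
\label{voc}
y(t)=Z_\theta(t-\tau)y(\tau)-\theta N\int_0^\tau Z_\theta(t-\tau-s)y(s)\,ds+\int_\tau^tZ_\theta(t-s)h(s)\,ds.
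\end{equation}

\begin{proof}[Proof of Lemma \ref{horizon}]
1) Apply \eqref{voc} to $r_1$ and integrate term by term. This expresses $r_1(T)$ as a rational linear combination of numbers $e^\gamma$ with rational $\gamma$. Put $\gamma_0=-M'\tau-M(T-\tau)$. The first term of \eqref{voc} contributes the exponents $\gamma_0+Mj\tau$ with $j\ge0$. The integral contributes exponents $\gamma_0+M(j\tau+s)+M'(\tau-s)$ with $s\in[0,\tau]$, and these exceed $\gamma_0$. So $e^{\gamma_0}$ has coefficient $1$. Since $e$ is transcendental, $r_1(T)\ne0$.

2) Let $y(t)$ be the distance between two trajectories with the same input. It is a Lipschitz function. Since $\X$ is convex, \eqref{jac} gives $\dot y\ge-M'y$ on $[0,\tau]$ and $\dot y\ge-My-Ny_\tau$ on $[\tau,T]$, almost everywhere. Thus $u=y/r_1$ is non-decreasing on $[0,\tau]$, and afterwards
\begin{equation}
\label{mono}
\dot u(t)\ge c(t)\big(u(t)-u(t-\tau)\big),\qquad c(t)=Nr_1(t-\tau)/r_1(t)>0.
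\end{equation}
Suppose that $u$ is non-decreasing up to $j\tau$. On the next delay interval $u(t-\tau)\le u(j\tau)$, so $v=u-u(j\tau)$ satisfies $\dot v\ge cv$ and $v(j\tau)=0$. Hence $v\ge0$ and $\dot u\ge0$ there. By induction $u$ is non-decreasing on $[0,T]$, which gives $y(t)\ge r_1(t)y(0)$.

3) If $t_0$ is the first zero of some $r_s$, then $\dot r_s(t_0)=-sNr_s(t_0-\tau)<0$, so $r_s$ changes sign there. Let $\theta$ be the least $s\in[0,1]$ for which $r_s$ has a zero in $[0,T]$. It exists by continuity, and it is positive since $r_0=1$. Letting $s\uparrow\theta$ gives $r_\theta\ge0$ on $[0,T]$. Therefore the first zero of $r_\theta$ is $T$, and $\theta\ne1$. Strict decrease follows from \eqref{comp}.

If $Z_\theta$ had a first zero $t_0\le T-\tau$, then \eqref{voc} would give $r_\theta(t_0+\tau)<0$, which is false.

Finally, $s\mapsto r_s(T)$ is analytic and not identically zero. So on a fixed rational interval around $\theta$ we have $|r_s(T)|\ge c|s-\theta|^l$, with constants $c>0$ and $l$. Minimizing numerical values of $|r_s(T)|$ over a grid in this interval, with mesh and accuracy a small multiple of $\delta^l$, finds $\theta$ within $\delta$.
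\end{proof}

\begin{proof}[Proof of Lemma \ref{first}]
Put $y=x-\xi r_\theta$, and work up to the first time at which $|x|=3$. On $[0,\tau]$ we have $y=O(\alpha^2)$. Afterwards
\[\dot y=-\theta My-\theta Ny_\tau+\alpha H(x,x_\tau,\bm d)+O(\alpha^2),\]
so \eqref{voc} gives
\[y(t)=\alpha\int_\tau^tZ_\theta(t-s)H(x(s),x(s-\tau),\bm d(s))\,ds+O(\alpha^2).\]
Thus $|y|\le C\alpha\Gamma<1$ for a suitable $C$. Since $|\xi r_\theta|\le2$, the value $|x|=3$ is never reached. Replacing $x$ by $\xi r_\theta$ in the arguments of $H$ changes the integral by $O(\alpha\Gamma^2)$. As $y(T)=x(T)$, the second estimate follows after enlarging $C$.
\end{proof}

\subsection{Encoding Effectively Closed Sets}
We use the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Matiyasevich93}: every recursively enumerable set of integer tuples is a projection of the set of integer zeros of a polynomial with integer coefficients. The integers will be represented by frequencies of the input.

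\begin{proof}[Proof of Lemma \ref{sign}]
\emph{Step 1: a polynomial in the frequencies.} Consider the integer tuples $(\bm a,b,c)$ with $b,c\ge1$ such that the closed Euclidean ball with center $\bm a/b$ and radius $c/b$ misses $E$. They form a recursively enumerable set. So there is an integer polynomial $P$ such that they are exactly the tuples for which $P(\bm a,b,c,\bm u)=0$ has an integer solution $\bm u$. In the expression
\begin{equation}
\label{dio}
\|b\bm p-\bm a\|_2^2+c^2\big(P(\bm a,b,c,\bm u)^2-1+\lambda_0/100\big),
\end{equation}
replace each coordinate of $(\bm a,b,c,\bm u)$ by $(\lambda_i+\lambda_{i+1}-\lambda_{i+2})/\lambda_0$, with three new variables each time. Multiplication by a power of $\lambda_0$ gives a rational polynomial $F(\bm p,\lambda_0,\dots,\lambda_k)$. We claim that
\begin{equation}
\label{equiv}
\bm p\in E\iff F\big(\bm p,(2\pi j_0)^2,\dots,(2\pi j_k)^2\big)\ge0\ \text{ for all integers }j_0,\dots,j_k\ge1.
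\end{equation}

If $j_0\ge2$, then $\lambda_0>100$ and \eqref{dio} is non-negative. If $j_0=1$, the coordinates become $j_i^2+j_{i+1}^2-j_{i+2}^2$. These range over all integers, because every odd number at least $3$ is a difference of two positive squares. Also $\chi=1-4\pi^2/100$ lies in $(0,1)$. So \eqref{dio} is negative exactly when $P=0$ and $\|\bm p-\bm a/b\|_2<\sqrt\chi\,c/b$. The open balls described in this way miss $E$ and cover its complement. This proves \eqref{equiv}.

\emph{Step 2: Fourier moments.} Write $\bm d'=(d_0,\dots,d_k)$. For $t\in[\tau,T]$ and $l\ge1$ put
\[w_{i,j}(t)=\Big|\frac1\tau\int_{t-\tau}^td_i(s)e^{-2\pi\sqrt{-1}\,js/\tau}ds\Big|^2,\qquad\mu_{i,l}(t)=\sum_{j\ge1}\frac{w_{i,j}(t)}{(2\pi j)^{2l}}.\]
Let the integer $\bar l$ exceed the degree of $F$. Expand $F\prod_i\lambda_i^{-\bar l}=\sum_{\bm l}F_{\bm l}(\bm p)\prod_i\lambda_i^{-l_i}$, where $1\le l_i\le\bar l$. Define
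\[J(t):=\sum_{\bm l}F_{\bm l}(\bm p)\prod_{i=0}^k\mu_{i,l_i}(t)=\sum_{j_0,\dots,j_k\ge1}F\big(\bm p,(2\pi j_0)^2,\dots,(2\pi j_k)^2\big)\prod_{i=0}^k\frac{w_{i,j_i}(t)}{(2\pi j_i)^{2\bar l}}.\]
The equality holds by absolute convergence. If $\bm p\in E$, every term on the right is non-negative. If $\bm p\notin E$, take $j_0,\dots,j_k$ violating the inequality in \eqref{equiv}, and let $d_i(s)=\eta\cos(2\pi j_is/\tau)$. This input is admissible for small $\eta>0$. For all $t$ we have $w_{i,j_i}=\eta^2/4$, and $w_{i,j}=0$ for $j\ne j_i$. So $J$ is a negative constant.

\emph{Step 3: realization by an ODE.} The Bernoulli polynomials $B_{2l}$ have rational coefficients, and for $y\in[0,1]$ they satisfy $\sum_{j\ge1}(2\pi j)^{-2l}\cos(2\pi jy)=(-1)^{l+1}B_{2l}(y)/(2\,(2l)!)$. Hence
\[\mu_{i,l}(t)=\frac{(-1)^{l+1}}{(2l)!\,\tau^2}\iint_{t-\tau\le s\le s'\le t}d_i(s)d_i(s')\,B_{2l}\Big(\frac{s'-s}{\tau}\Big)\,ds\,ds'.\]
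Thus $J$ is a rational polynomial in $\bm p$ and the quantities
\[Q_{i,l}(t)=\iint_{t-\tau\le s\le s'\le t}d_i(s)d_i(s')\frac{(s'-s)^l}{l!}\,ds\,ds',\qquad0\le i\le k,\quad0\le l\le2\bar l.\]

These are iterated integrals in the sense of Chen \cite{Chen57}. For each pair $(i,l)$, take an upper triangular matrix $W$ of order $l+3$ with unit diagonal, governed by
\[\dot W=\kappa WA(d_i),\qquad\kappa=\min\{M',M\}.\]
Here $A(d_i)$ has superdiagonal $(d_i,1,\dots,1,d_i)$, with $l$ ones, and zeros elsewhere. Let $\bm W$ list the entries above the diagonal of all these matrices. By Picard iteration, the upper right entry of $W(t-\tau)^{-1}W(t)$ is $\kappa^{l+2}Q_{i,l}(t)$, whatever $W(0)$ is. The inverse of such a triangular matrix is polynomial in its entries. This defines $\mathcal J$ and proves parts 2) and 3).

Each row of $\partial\bm h/\partial\bm W$ has at most one non-zero entry, of modulus at most $\kappa$. Finally, $W(T)=W(0)V$, where $V$ is upper triangular with unit diagonal, depends only on the input, and has a uniformly bounded inverse. So a sufficiently large initial box contains the initial values $W(T)V^{-1}$ needed for all inputs and all $\bm W(T)\in B(\bm 0,1)$. This proves part 1).
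\end{proof}

\end{document}
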